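# The Price of Forgetting in Low-Rank Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression with an incoherent rank-$r$ kernel on $n$ points can be solved from about $nr$ uniformly random kernel entries, provided the entries are stored. Sparsified gradient descent instead uses each entry once and keeps only a few vectors. We ask what this forgetting costs. For $C\log n\le r\le n^{1/101}$ and $n\le S\le nr$, we prove that any algorithm reading $N$ random entries with $S$ words of memory needs $NS=\Omega(n^2r^2)$. In particular, linear memory forces $\Omega(nr^2)$ kernel evaluations. The entries are noiseless, computation is unrestricted, and the bound applies once the condition number or the inverse accuracy is quasi-polynomial in $n$. At constant accuracy, a simple algorithm matches it up to logarithmic factors.

## 1 Introduction

Given a kernel matrix $K\in\mathbb R^{n\times n}$, responses $y\in\mathbb R^n$ and $\lambda>0$, kernel ridge regression is the problem

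$$\mathrm{Opt}=\min_{u\in\mathbb R^n}f(u),\qquad f(u)=\|y-Ku\|_2^2+\lambda\langle u,Ku\rangle. \tag{1}$$

When $K$ has low rank $r$, one can avoid most kernel evaluations by sampling columns [Bac13]. Hakim Javadi and Deshpande [HD14] proposed sampling individual entries. Their method is gradient descent with every occurrence of $K$ replaced by a fresh sparsification having about $nr$ entries. An entry is never needed twice, so the method can run on a stream of entries while holding $O(n)$ numbers. Its stated cost is polynomial in the inverse accuracy and in the norm of the solution.

If the entries are kept, both dependences disappear: $O(nr\log^2n)$ random entries determine an incoherent $K$ exactly [Che15]. This takes at least $nr$ words, although the answer has only $n$ coordinates. Could a better use of momentum, preconditioning or sketching achieve about $nr$ entries and about $n$ words at once? We show that it cannot, and that the product of the two resources must be of order at least $n^2r^2$.

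Earlier lower bounds for kernel methods [CMS15, FWY19] count only entries. By [Che15], no bound of that kind can exceed $O(nr\log^2n)$ here. The closest memory-sample tradeoffs, following [Raz16], concern essentially noiseless regression with Gaussian design in dimension $d$. Limited memory forces $\Omega(d\log\log(1/\varepsilon))$ samples there [SSV19], recently improved to $\Omega(d\log(1/\varepsilon))$ [OAI26]. That overhead is the number of digits requested. Ours is polynomial in $n$ with only polylogarithmically many digits.

Streams of random coordinates are also studied for Boolean functions [RZ20, Din24] and for local generators over $\mathbb F_2$ [GKR20]. Those arguments rest on changing one coordinate, or on the stream being pseudorandom. Neither is available here, since changing one entry changes the rank and the power method can detect a real low-rank matrix in linear memory. Finally, [BLWZ19] hides a tiny perturbation of a Gaussian low-rank matrix from an algorithm that sees few entries. We hide one from an algorithm that may see enough entries to determine the whole matrix.

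## 2 Algorithm and main result

Call $(K,y,\lambda)$ *$(r,\mu,\kappa)$-admissible* if $K$ is positive semidefinite of rank $r$, $\|K\|_2\le\kappa\lambda$, and the orthogonal projection onto the range of $K$ has diagonal entries at most $\mu r/n$.

An *algorithm with memory $S$* knows $y$, $\lambda$ and the parameters. It receives $(\omega_t,K_{\omega_t})$ for $t=1,\dots,N$, where the $\omega_t$ are independent and uniform in $[n]^2$ and the values are exact reals. Between samples it is in one of $n^S$ states, which amounts to $S$ words of $\log_2n$ bits. Its transitions are arbitrary measurable randomized maps and may depend on $t$. Its output $u$ is any function of the last state. It has *accuracy $\varepsilon$* if, on every admissible instance,

$$\mathbb P\{f(u)-\mathrm{Opt}\le\varepsilon\|y\|_2^2\}\ge2/3.$$

The following algorithm trades entries for memory through a parameter $q\in(0,1]$. Put $p=C_0\mu r\log^2n/(qn)$, with $C_0$ a large constant, and $\xi=\lambda\varepsilon/(\kappa n^6)$.

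1. Form $V\subseteq[n]$ by keeping each index independently with probability $q$.
2. Read a Poisson$(2pn^2)$ number of samples. Store those in $V\times V$, rounded to multiples of $\xi$. Abort if $|V|>2qn$, if more than $4pn^2$ samples are needed, or if more than $16pq^2n^2$ must be stored.
3. Among $V\times V$ matrices within $\xi$ of every stored value, find one of least nuclear norm. Let $\hat K$ be its Frobenius projection onto the positive semidefinite cone.
4. Output $u_V=(\hat K+q\lambda I)^{-1}y_V$, with $u=0$ outside $V$.

Our main result shows that nothing does much better than discarding most of the stream in this way.

**Theorem 1.** *For each $\gamma\in(0,1)$ there is $c>0$ such that the following holds for large $n$, with $C$ a universal constant. Let $C\log n\le r\le n^{1-\gamma}$ and $1\le S\le nr$. Let $\kappa\ge2$ and $0<\varepsilon\le1/100$ satisfy $\kappa/\varepsilon\ge\exp(C\log^3n)$. Every algorithm with memory $S$ and accuracy $\varepsilon$ on $(r,4,\kappa)$-admissible instances has*

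$$N\ge c\,nr\,\min\Big\{\frac{nr}{S},\;n^{\gamma/100}\Big\}.$$

**Theorem 2.** *Let $\kappa\ge1$, $0<\varepsilon<1$ and $qn\ge C\mu r(\log^2n+1/\varepsilon)$, with $C$ a large universal constant. For large $n$, the algorithm above has accuracy $\varepsilon$ on $(r,\mu,\kappa)$-admissible instances, with*

$$N=O\big(q^{-1}\mu nr\log^2n\big),\qquad S=O\big(q\mu nr\log n\,\log(n\kappa/\varepsilon)\big).$$

**Remark 2.1.** Take $\mu=4$, $\varepsilon=1/100$ and $\kappa=\exp(C\log^3n)$. For $n^{1-\gamma/100}r\le S\le nr$, the optimal number of entries lies between $cn^2r^2/S$ and $O(n^2r^2\log^6n/S)$. If $r\le n^{1/101}$, the choice $\gamma=100/101$ covers all of $n\le S\le nr$.

**Remark 2.2.** Theorem 1 also applies with $\kappa=2$. Suppose $r$ is a power of $n$. Then no method with $n\,\mathrm{polylog}(n)$ memory can halve its error every $nr\,\mathrm{polylog}(n)$ entries, even on well-conditioned problems. This limits the faster convergence asked about in [HD14].

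**Remark 2.3.** As usual for streaming algorithms, only memory held between samples is counted, so the workspace of steps 3 and 4 is free. Theorem 2 combines standard tools and is proved in Appendix D.

To see where the tradeoff comes from, view the samples as edges on $[n]$. The smallest subgraphs with average degree of order $r$ have about $n^2r^2/N$ edges, and sparser subgraphs satisfy no algebraic relation. We show that an algorithm with memory $S$ behaves like a signed combination of algorithms that see $O(S)$ entries exactly and all others through slight noise.

The expansion that stops after a fixed number of factors, and the second moment taken across a memory bottleneck, come from Forbes and Kelley's analysis [FK18] of bounded independence plus noise [HLV17]. For real matrices one such step is not enough, because the noisy entries jointly predict the exact ones. We therefore recurse over time windows, using a different noise scale at each level.

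## 3 The hard example

The example is the Gaussian linear kernel simulated in [HD14], with centered features and an intercept. Let $d=r-1$, and let $X$ be a standard Gaussian element of

$$\mathcal V=\{X\in\mathbb R^{n\times d}:X^{\mathsf T}\mathbf 1=0\}.$$

Put $s_0=2/\kappa$ and $s_1=s_0+\eta$, where $0<\eta\le1$. For $s\in\{s_0,s_1\}$, consider

$$K_s=XX^{\mathsf T}+s\mathbf 1\mathbf 1^{\mathsf T},\qquad y=\mathbf 1,\qquad\lambda=ns_0.$$

With probability $1-o(1)$, the eigenvalues of $X^{\mathsf T}X$ lie in $[n/2,2n]$ and every row of $X$ has squared norm at most $2d$. Both instances are then $(r,4,\kappa)$-admissible.

Writing $a=\langle\mathbf 1,u\rangle$, we have

$$f(u)=n(1-sa)^2+\lambda sa^2+\|XX^{\mathsf T}u\|_2^2+\lambda\|X^{\mathsf T}u\|_2^2.$$

The minimum is attained by a multiple of $\mathbf 1$, with $a=a_s:=n/(ns+\lambda)$. Hence

$$f(u)-\mathrm{Opt}\ge s(ns+\lambda)(a-a_s)^2\ge\frac n2\Big(\frac a{a_s}-1\Big)^2.$$

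An accurate output thus has $|a/a_s-1|\le\sqrt{2\varepsilon}$. Since $a_{s_0}/a_{s_1}=1+\kappa\eta/4$, the two ranges for $a$ are disjoint when

$$\kappa\eta\ge14\sqrt\varepsilon. \tag{2}$$

Under (2), an algorithm with accuracy $\varepsilon$ distinguishes $K_{s_0}$ from $K_{s_1}$ with advantage $1/3-o(1)$.

## 4 Proof of Theorem 1

Throughout, $n$ is large in terms of $\gamma$. Put $\nu=n^{\gamma/100}$, $D=\min\{nr/S,\nu\}$ and $\eta=\exp(-C_1\log^3n)$, where $C_1$ is a large universal constant. The hypothesis of Theorem 1 gives (2) when $C$ is large, so the theorem follows from the next statement.

**Proposition 4.1.** *Let $r,S$ be as in Theorem 1 and let $N\le cnrD$. Let $M,M'$ be fixed symmetric matrices whose entries differ by at most $\eta$. For every algorithm with memory $S$, the acceptance probabilities on $XX^{\mathsf T}+M$ and $XX^{\mathsf T}+M'$, averaged over $X$, differ by $o(1)$. The bound is uniform in the algorithm and in $M,M'$.*

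**Windows.** By padding the stream, assume $N$ is a power of two in $(cnrD,2cnrD]$. Set

$$m=\min\{\lceil100nr/(\gamma D)\rceil,\;N+1\}.$$

For small enough $c=c(\gamma)$,

$$10eNm\le(nd/40)^2,\qquad 2N/n^2\le\nu^{-99},\qquad N\le\nu^2m. \tag{3}$$

If $m\le N$, we also have $n^S\le\nu^m$.

The *windows of level $j$* are the dyadic subintervals of $[N]$ of length $\ell_j=N/2^j$. Their budget is $m_j=2^jm$, so $\ell_jm_j$ does not depend on $j$. We stop at the first level $J$ with $\ell_J<m_J$, and $J\le\log_2n$.

Regard $\omega_t$ as an unordered edge, possibly a loop. The sequence $\omega$ is *good* if:

- **(G1)** For each $j\le J$, any set of at most $5m_j$ positions in a level-$j$ window has at most $d|U|/40$ edges inside each $U\subseteq[n]$.
- **(G2)** No vertex lies in more than $n/10$ sampled edges.
- **(G3)** At most $m/4$ positions carry an edge that also occurs at another position.

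**Features.** Put $Q=n^{6\log_2n}$ and $\tau=Q^{-2}$. Write $X=A+\tau\Xi$, where $\Xi$ and $A/\sqrt{1-\tau^2}$ are independent standard Gaussians in $\mathcal V$. Call $A$ *regular* if $\|A\|_F\le n$ and

$$\|A^{\mathsf T}w\|_2\ge n^{-3}\|w\|_2\quad\text{for all $w$ with at most $d/2$ nonzero entries.} \tag{4}$$

**Lemma 4.2.** *With probability $1-o(1)$, $A$ is regular and $\omega$ is good.*

Fix a regular $A$ from now on. For a function $\phi$ of a list of values and a position $t$, define

$$(\mathsf L_t^\sigma\phi)(z)=\mathbb E_{g\sim\mathcal N(0,1)}\,\phi(z+\sigma g\,\mathbf e_t),\qquad \mathsf H_t^\sigma=1-\mathsf L_t^\sigma.$$

These operators commute with each other and with translations. A set as subscript denotes the product over that set.

Call a graph on $[n]$ *sparse* if, ignoring loops and multiplicities, its degrees are at most $n/5$ and each vertex set $U$ spans at most $d|U|/20$ edges. The next lemma says that exact entries on a sparse graph, together with noisy entries elsewhere, have a smooth joint law.

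**Lemma 4.3.** *Fix a list of at most $n^2$ edges, and let $z$ list the corresponding entries of $XX^{\mathsf T}$. Let $P$ be a set of positions whose edges form a sparse graph. Let $0<\sigma\le\tau$, and let $\phi$ be measurable with $|\phi|\le1$.*

*(a) Consider the complex vectors $\beta$ with $\|\beta\|_\infty<\sigma/Q^2$ that take equal values at positions of $P$ carrying the same edge. On this set there is a holomorphic function $\tilde\psi$ with $|\tilde\psi|\le2$ such that, at real $\beta$,*

$$\big|\tilde\psi(\beta)-\mathbb E(\mathsf L^\sigma_{P^c}\phi)(z+\beta)\big|\le e^{-n^3}.$$

*(b) If $F\subseteq P$ and the edge at each position of $F$ occurs nowhere else in $P$, then*

$$\big|\mathbb E(\mathsf H_F^{\sigma/Q^3}\mathsf L_{P^c}^\sigma\phi)(z)\big|\le n^{-4|F|}.$$

**Truncation.** Let $\sigma_j=\tau Q^{-3(J-j)}$, and write $\mathsf L_{j,F},\mathsf H_{j,F}$ for the operators at scale $\sigma_j$. For a level-$j$ window $I$, expand $1=\prod_{t\in I}(\mathsf H_{j,t}+\mathsf L_{j,t})$ as $\mathsf T_I+\mathsf R_I$, where

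$$\mathsf T_I=\sum_{F\subseteq I,\ |F|<m_j}\mathsf H_{j,F}\mathsf L_{j,I\setminus F},\qquad
\mathsf R_I=\sum_{F\subseteq I,\ |F|=m_j}\mathsf H_{j,F}\mathsf L_{j,\{t\in I\setminus F:\ t<\max F\}}. \tag{5}$$

The second formula groups the remaining terms by their first $m_j$ factors $\mathsf H$. Since $\ell_j\le\nu^2m_j$, each sum has at most $(e\nu^2)^{m_j}$ terms.

An operator has *mass* at most $b$ if it is a linear combination of products of operators $\mathsf L$, with absolute coefficients summing to at most $b$. Both operators in (5) have mass at most $B^{m_j}$, where $B=2e\nu^2$.

A *test* is the acceptance probability $h(\omega,z)$ of an algorithm with memory $S$, as a function of the edges and values it reads. With $z_t=(XX^{\mathsf T})_{\omega_t}$, define

$$[\![\mathsf M]\!]=\sup_{\text{tests }h}\big|\mathbb E\{\mathbf 1_{\rm good}(\omega)\,(\mathsf Mh)(\omega,z)\}\big|.$$

**Lemma 4.4.** *Every level-$j$ window $I$ satisfies $[\![\mathsf R_I]\!]\le\nu^{-10m_j}$.*

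The three lemmas are proved in Appendices A–C.

*Proof of Proposition 4.1.* Fix a test $h$ and put $E=(M'-M)/\eta$. For every real $s$, the function $h_s(\omega,z)=h(\omega,z+M_\omega+sE_\omega)$ is a test. Let

$$\psi(s)=\mathbb E\{\mathbf 1_{\rm good}\,h_s\}\in[0,1].$$

By Lemma 4.4, replacing $h_s$ with $\mathsf T_{[N]}h_s$ changes $\psi(s)$ by at most $\nu^{-10m}$.

In each term of $\mathsf T_{[N]}$, expand $\mathsf H_{0,F}$ and apply Lemma 4.3(a) with $P=F$ and $\beta=sE_\omega$. For good $\omega$ the edges of $F$ form a sparse graph, and this $\beta$ is allowed because $E$ is symmetric. Summing and averaging over $\omega$ gives a holomorphic function on $|s|<\rho:=\sigma_0/Q^2$. It is bounded by $2B^m$, and at real points it is within $\nu^{-10m}+B^me^{-n^3}$ of $\psi$.

Let $\pi$ be its Taylor polynomial of degree $n^3$. By Cauchy's estimates, the remainder on $|s|\le\rho/2$ is at most $2B^m2^{-n^3}$. As $B^m\le n^{n^2}$, we get $|\pi-\psi|\le1/n$ on $[-\rho/2,\rho/2]$.

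In particular $|\pi|\le2$ on this interval. Markov's inequality for polynomials then gives $|\pi'|\le4n^6/\rho$ there. Since $\rho=Q^{-3J-4}$, a large $C_1$ ensures $\eta\le\rho/n^7$, and so

$$|\psi(\eta)-\psi(0)|\le6/n.$$

Lemma 4.2 accounts for irregular $A$ and for sequences that are not good. ∎

## 5 Future work

Three questions remain open.

**Polynomial condition number.** The proof loses a power of $Q$ at each level. We do not know whether the same tradeoff holds for $\kappa/\varepsilon=n^{O(1)}$.

**The remaining range.** At constant accuracy, Theorem 2 works down to $S=r^2\,\mathrm{polylog}(n)$, while Theorem 1 stops improving at $S=n^{1-\gamma/100}r$. We also lack a matching algorithm in the high-accuracy regime of Remark 2.2.

**Known sampling patterns.** The lower bound charges for remembering which entries were sampled. It does not cover a random pattern that the algorithm can consult for free.

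## A Proof of Lemma 4.2

*Regularity.* Markov's inequality gives $\|A\|_F\le n$ with probability $1-o(1)$. Let $k=\lfloor d/2\rfloor$. Any $k$ rows of $A$ are distributed as $\Sigma^{1/2}G$, where $G$ is a standard Gaussian $k\times d$ matrix and

$$\Sigma=(1-\tau^2)(I_k-\mathbf 1\mathbf 1^{\mathsf T}/n)\succeq I_k/4.$$

The distance of a row of $G$ from the span of the others is the norm of a standard Gaussian in dimension $d-k+1$. It is below $n^{-2}$ with probability at most $n^{-d}$. If no row is this close, the least singular value of $G$ is at least $n^{-2}/\sqrt k$. A union bound over at most $n^{d/2}$ sets of rows gives (4).

*Goodness.* Put $\theta=d/40$, so that $\theta\ge4\log_2n$ for large $C$. If (G1) fails in a level-$j$ window, then some set of $k\le5m_j/\theta$ vertices contains more than $\theta k$ of the window's edges. For a fixed set, the binomial tail bound and (3) bound this probability by

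$$\Big(\frac{e\ell_jk}{n^2\theta}\Big)^{\theta k}\le\Big(\frac{5eNm}{n^2\theta^2}\Big)^{\theta k}\le2^{-\theta k}.$$

There are at most $n^2$ windows, and $n^2\sum_{k\ge1}(n2^{-\theta})^k=o(1)$.

Each vertex lies in at most $2N/n=o(n)$ edges in expectation, so the same tail bound gives (G2). The expected number of positions counted in (G3) is at most $2N^2/n^2\le m\nu^{-97}$, so Markov's inequality gives (G3). ∎

## B Proof of Lemma 4.3

Unmarked norms in this appendix are Euclidean or Frobenius.

**Step 1: a linear estimate.** Let $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/n$. We claim that every symmetric $\alpha$ supported on the diagonal and the edges of a sparse graph satisfies

$$\|\alpha\|\le Q\|\Pi\alpha A\|. \tag{6}$$

By homogeneity, it suffices to assume $\|\Pi\alpha A\|\le1$ and prove $\|\alpha\|\le Q$. Write $\alpha_i$ for row $i$. The vectors $A^{\mathsf T}\alpha_i$ are then within distance 2 of one another.

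In any induced subgraph, at least half the vertices have degree at most $d/5$. Repeatedly removing all such vertices partitions $[n]$ into at most $1+\log_2n$ layers $V_1,V_2,\dots$, with $|V_1|\ge n/2$.

For $i,i'\in V_1$, the vector $\alpha_i-\alpha_{i'}$ has at most $d/2$ nonzero entries, so (4) bounds its norm by $2n^3$. Degrees are at most $n/5$, so every column of $\alpha$ vanishes in some row of $V_1$. Hence all entries in the rows of $V_1$ have modulus at most $2n^3$. It follows that $\|A^{\mathsf T}\alpha_i\|\le n^5$ for every $i\in[n]$.

Suppose the entries in the rows of $V_1,\dots,V_k$ are bounded by $b\ge n^4$. By symmetry, so are the entries in those columns. For $i\in V_{k+1}$, let $w$ be $\alpha_i$ with those columns set to zero. It has at most $d/5+1$ nonzero entries, so

$$\|w\|\le n^3\|A^{\mathsf T}w\|\le n^3(n^5+n^{3/2}b)\le n^5b.$$

Induction gives $\|\alpha\|\le n^{5+5\log_2n}\le Q$, proving (6).

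**Step 2: coordinates in which the exact entries are affine.** Let $\mathcal E$ be the set of distinct edges and loops at positions of $P$. Define $\Gamma:\mathcal V\to\mathbb R^{\mathcal E}$ by

$$\Gamma W=(AW^{\mathsf T}+WA^{\mathsf T})_{\mathcal E}.$$

This is the completion matrix of [SC10], restricted to $\mathcal V$. Its adjoint sends $a$ to $\Pi\alpha A$, where $\alpha$ is the symmetric matrix with the entries of $a$, doubled on the diagonal. By (6), $\Gamma$ has a right inverse $\Gamma^+$ of operator norm at most $Q$.

Put $\Theta(W)=W+\Gamma^+(WW^{\mathsf T})_{\mathcal E}$. For $W=\tau\Xi$ and $U=\Theta(W)$,

$$(XX^{\mathsf T})_{\mathcal E}=(AA^{\mathsf T})_{\mathcal E}+\Gamma U. \tag{7}$$

On the complex ball $\|W\|\le2n^4\tau$, the derivative of $\Theta$ is within $4n^4/Q\le n^{-3}$ of the identity in operator norm. So $\Theta$ is injective there. By the contraction principle it has a holomorphic inverse $W(U)$ on $\|U\|<n^4\tau$. This inverse is 2-Lipschitz, fixes $0$, and is real at real points. Since $\dim\mathcal V\le n^2$, its Jacobian determinant is uniformly $1+o(1)$.

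**Step 3: part (a).** Let $\zeta=z_{P^c}+\sigma g$ be the noisy values. Let $\Lambda(U)$ denote $z_{P^c}$ as a function of $U$. It is holomorphic and $6n^2$-Lipschitz. Restricted to the event $\|W\|\le2n^4\tau$, the law of $(U,\zeta)$ has the following density on $\|U\|<n^4\tau$:

$$\varrho(U,\zeta)=\text{const}\cdot\det W'(U)\,e^{-\chi\cdot\chi/2},\qquad
\chi=\Big(\frac{W(U)}\tau,\ \frac{\zeta-\Lambda(U)}\sigma\Big).$$

We extend the dot product bilinearly, so $\varrho$ is holomorphic.

By (7), $\phi(z_P,\zeta)=\phi_0(U,\zeta)$ for a function with $|\phi_0|\le1$. Adding $\beta$ to the values amounts to adding

$$v_\beta=(\Gamma^+\beta_{\mathcal E},\ \beta_{P^c}),\qquad\|v_\beta\|\le2n\sigma/Q,$$

to $(U,\zeta)$. Let $\mathcal B$ be the set of real pairs with $\|U\|\le n^3\tau$ and $\|\zeta-\Lambda(U)\|\le n^3\sigma$. Define

$$\tilde\psi(\beta)=\int_{\mathcal B}\phi_0(x)\,\varrho(x-v_\beta)\,dx.$$

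On $\mathcal B$ we have $\|\chi\|\le3n^3$. Because $\sigma\le\tau$, a displacement by $v_\beta$ changes $\chi$ by at most $14n^3/Q$. It therefore changes $\chi\cdot\chi$ by $o(1)$, and $|\varrho(x-v_\beta)|\le2\varrho(x)$. Thus $\tilde\psi$ is holomorphic and bounded by 2.

For real $\beta$, $\tilde\psi(\beta)$ is the expectation of $\phi_0((U,\zeta)+v_\beta)$ restricted to the event that $\|W\|\le2n^4\tau$ and $(U,\zeta)+v_\beta\in\mathcal B$. This event contains $\{\|\Xi\|\le n^2,\ \|g\|\le n^2\}$. By Gaussian concentration it fails with probability at most $e^{-n^3}$, which proves (a).

**Step 4: part (b).** Let $k=|F|$, which we may assume is positive, and let $\psi(\beta)=\mathbb E(\mathsf L_{P^c}^\sigma\phi)(z+\beta)$. Every $\beta$ supported on $F$ meets the equality constraints of (a). The quantity to bound is the expectation of

$$\sum_{F'\subseteq F}(-1)^{|F'|}\psi(\beta_{F'}),\qquad\beta=\sigma Q^{-3}g',\quad g'\sim\mathcal N(0,I_F),$$

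where $\beta_{F'}$ is $\beta$ with the coordinates outside $F'$ set to zero.

With $\tilde\psi$ in place of $\psi$, this sum is holomorphic and bounded by $2^{k+1}$ on the polydisc of radius $\sigma/Q^2$. It vanishes whenever a coordinate of $\beta$ does. Schwarz's lemma in each variable bounds it by $2^{k+1}(n^2/Q)^k$ when $\|g'\|\le n^2$. Adding the approximation error and the contribution of $\|g'\|>n^2$ gives

$$2^{k+1}(n^2/Q)^k+2^{k+1}e^{-n^3}\le n^{-4k},$$

since $k\le n^2$. ∎

## C Proof of Lemma 4.4

An algorithm can add fresh noise to a value before reading it, at no cost in memory. Hence the operators $\mathsf L$ map tests to tests, and

$$[\![\mathsf M\mathsf M']\!]\le b\,[\![\mathsf M]\!]\quad\text{whenever $\mathsf M'$ has mass at most $b$.} \tag{8}$$

**Step 1: a single term.** Let $I$ be a window of level $j<J$. In this case $m\le N$, so $n^S\le\nu^m$. Take $F\subseteq P\subseteq I$ with $|F|=m_j$ and $|P|\le5m_j$, and put $\mathsf M=\mathsf H_{j,F}\mathsf L_{j+1,I\setminus P}$. We claim that

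$$[\![\mathsf M]\!]\le\nu^{-22m_j}. \tag{9}$$

Summing over the states on entering and leaving $I$ writes any test as a sum of at most $n^{2S}\le\nu^{2m_j}$ products

$$h_1(\omega_{I^c},z_{I^c})\,h_2(\omega_I,z_I),\qquad0\le h_1,h_2\le1.$$

This is the only use of the memory bound. Fix one product and fix $\omega_{I^c}$. The operator $\mathsf M$ acts only on $h_2$, and $h_1$ does not depend on $\omega_I$. By Cauchy–Schwarz in $X$, the square of this product's contribution is at most

$$\mathbb E_X\big(\mathbb E_{\omega_I}\mathbf 1_{\rm good}(\omega)\,\mathsf Mh_2\big)^2
=\mathbb E_{\omega_I,\omega'_I}\Big\{\mathbf 1_{\rm good}(\omega)\mathbf 1_{\rm good}(\omega')\;\mathbb E_X\big[\mathsf Mh_2(\omega_I,z_I)\,\mathsf Mh_2(\omega'_I,z'_I)\big]\Big\}. \tag{10}$$

Here $\omega'$ agrees with $\omega$ outside $I$ and is an independent copy inside $I$. The values $z'$ come from the same $X$.

The inner expectation always has modulus at most $4^{m_j}$. Given $\omega'_I$, the edges $\omega_t$ with $t\in F$ occur in $\omega'_I$ independently, each with probability at most $2N/n^2\le\nu^{-99}$. The event that at least half of them do therefore contributes at most $8^{m_j}\nu^{-49m_j}$ to (10).

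Outside this event, suppose both sequences are good. By (G3), there is $F^*\subseteq F$ with $|F^*|\ge m_j/4$ whose edges occur only once in the concatenated list $(\omega_I,\omega'_I)$. By (G1) and (G2), the edges in the two copies of $P$ together form a sparse graph.

Apply Lemma 4.3(b) to the concatenated list, with these two copies of $P$, the set $F^*$, the scale $\sigma=\sigma_{j+1}$, and

$$\phi(z_I,z'_I)=4^{-m_j}\,(\mathsf H_{j,F\setminus F^*}h_2)(\omega_I,z_I)\,(\mathsf H_{j,F}h_2)(\omega'_I,z'_I).$$

It bounds the inner expectation by $4^{m_j}n^{-m_j}$. So (10) is at most $\nu^{-48m_j}$. Taking square roots, averaging over $\omega_{I^c}$ and summing over the products gives (9).

**Step 2: induction on the level.** Let $b_j$ be the largest value of $[\![\mathsf R_I]\!]$ over level-$j$ windows. We have $b_J=0$, because $\ell_J<m_J$. For $j<J$, let $I',I''$ be the halves of $I$. Then

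$$\mathsf R_I=\mathsf R_I\mathsf T_{I'}\mathsf T_{I''}+\mathsf R_I\mathsf R_{I'}+\mathsf R_I\mathsf T_{I'}\mathsf R_{I''}. \tag{11}$$

By (5), the first summand has at most $(e\nu^2)^{5m_j}$ terms. They are indexed by sets $F,F',F''$ with $|F|=m_j$ and $|F'|,|F''|<2m_j$. With $P=F\cup F'\cup F''$, each term is $\mathsf H_{j,F}\mathsf L_{j+1,I\setminus P}$ times an operator of mass at most $2^{4m_j}$. By (8) and (9),

$$[\![\mathsf R_I\mathsf T_{I'}\mathsf T_{I''}]\!]\le B^{5m_j}\nu^{-22m_j}\le\nu^{-11m_j}.$$

Applying (8) to the other two summands of (11) gives

$$b_j\le\nu^{-11m_j}+2B^{3m_j}b_{j+1}.$$

If $b_{j+1}\le\nu^{-10m_{j+1}}=\nu^{-20m_j}$, the right side is at most $\nu^{-11m_j}+\nu^{-13m_j}\le\nu^{-10m_j}$. ∎

## D Proof of Theorem 2

We use the following statement, established in the proof of Theorem 1 of [Che15, Section 5].

**Proposition D.1** (Chen). *Let a $k\times k$ positive semidefinite matrix have rank $r$, with range projection $Z$ satisfying $Z_{ii}\le\mu_0r/k$. Let $\mathcal P_\perp M=(I-Z)M(I-Z)$ and $\mathcal P_T=1-\mathcal P_\perp$. Let $\Omega$ contain each entry independently with probability $p'\ge c_0\mu_0r\log^2(2k)/k$, where $c_0$ is universal. With probability $1-O(k^{-c_1})$ for a universal $c_1>0$,*

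$$\|(p')^{-1}\mathcal P_T\mathcal P_\Omega\mathcal P_T-\mathcal P_T\|\le\tfrac12,$$

*and there is $Y$ supported on $\Omega$ with $\|\mathcal P_TY-Z\|_F\le1/(4k)$ and $\|\mathcal P_\perp Y\|_2\le1/2$.*

**Resources.** Since $|K_{ij}|\le\kappa\lambda$, each stored sample takes $O(\log(n\kappa/\varepsilon))$ bits. The abort rules then give the stated $N$ and $S$. With probability $1-o(1)$, no abort occurs and $k=|V|$ lies in $[qn/2,2qn]$. So we may analyze the algorithm without these rules.

**Sampling error.** Write $K=\Phi\Phi^{\mathsf T}$ with $\Phi\in\mathbb R^{n\times r}$. Put $H=\Phi^{\mathsf T}\Phi+\lambda I$ and $w^*=H^{-1}\Phi^{\mathsf T}y$. With $\|w\|_H^2=\langle w,Hw\rangle$,

$$f(u)-\mathrm{Opt}=\|\Phi^{\mathsf T}u-w^*\|_H^2.$$

By incoherence and the matrix Chernoff bound, with probability $1-o(1)$,

$$\Phi_V^{\mathsf T}\Phi_V\succeq\tfrac q2\,\Phi^{\mathsf T}\Phi. \tag{12}$$

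Let $\bar u$ be the output with $K_{VV}$ in place of $\hat K$. Put $\hat H=q^{-1}\Phi_V^{\mathsf T}\Phi_V+\lambda I$ and $x=y-\Phi w^*$. Then

$$\hat H(\Phi^{\mathsf T}\bar u-w^*)=b:=q^{-1}\Phi_V^{\mathsf T}x_V-\Phi^{\mathsf T}x.$$

The vector $b$ is a sum of independent centered terms, and $\|x\|_2\le\|y\|_2$. Hence

$$\mathbb E\|b\|_{H^{-1}}^2\le\frac{\mu r}{qn}\|y\|_2^2.$$

Under (12), $\hat H\succeq H/2$, so $\|\Phi^{\mathsf T}\bar u-w^*\|_H\le2\|b\|_{H^{-1}}$. By Markov's inequality, the right side is at most $\frac12\sqrt\varepsilon\|y\|_2$ with probability at least $0.9$.

**Completion error.** Under (12), $K_{VV}$ has rank $r$ and we may take $\mu_0=4\mu$. Its entries are observed independently with probability $p'=1-e^{-2p}\ge p$, so Proposition D.1 applies.

Let $K_{VV}+\Delta$ be the minimizer in step 3. Then $\|\mathcal P_\Omega\Delta\|_F\le\delta:=2n\xi$. The matrix $K_{VV}$ is feasible and $\|Y\|_F\le2\sqrt k$, so the subgradient inequality for the nuclear norm gives

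$$0\ge\langle Z,\Delta\rangle+\|\mathcal P_\perp\Delta\|_*\ge\tfrac12\|\mathcal P_\perp\Delta\|_*-\tfrac1{4k}\|\mathcal P_T\Delta\|_F-2\sqrt k\,\delta.$$

The operator bound in Proposition D.1 and $p'\ge1/k$ give

$$\|\mathcal P_T\Delta\|_F\le\sqrt{2k}\,\big(\delta+\|\mathcal P_\perp\Delta\|_*\big).$$

Together these yield $\|\mathcal P_\perp\Delta\|_*\le9\sqrt k\,\delta$ and $\|\Delta\|_F\le30k\delta$. Projection onto the cone does not increase the error, so $\|\hat K-K_{VV}\|_2\le60n^2\xi$.

Finally, the resolvent identity and $q\ge1/n$ give

$$\|\Phi^{\mathsf T}(u-\bar u)\|_H\le2\kappa\lambda\cdot\frac{60n^2\xi}{(q\lambda)^2}\,\|y\|_2\le\tfrac12\sqrt\varepsilon\,\|y\|_2.$$

Adding the two errors proves the theorem. ∎
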